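# A Short Proof of the Asymptotic Representation of a Veracity Score Estimator for Spatial Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Veracity scores (VS) weight noisy spatial observations by their distance from a local median, measured in local interquartile ranges. Chakraborty and Lahiri (2019) derived an asymptotic representation of the resulting regression estimator from a spatial Ghosh–Bahadur expansion. We prove the representation, with the same remainder, from Chebyshev's inequality and one Lipschitz bound. Consistency and a mean squared error bound follow in a few lines. The original mixing condition, taken literally, forces pairwise independence, and our proof also covers its correlated version. Under summable mixing, we determine exactly the neighborhood sizes for which the original rate remains valid.

## 1. Introduction

Spatial data from automated sensors often contain corrupted readings. Chakraborty, Lahiri and Wilson (2020) proposed to score each reading against its neighbors and to use the scores as regression weights. The construction is a local relative of depth-weighted estimation (see, for example, Zuo and Cui 2005).

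The large sample theory is due to Chakraborty and Lahiri (2019), referred to below as CL. Their main result, Theorem 3.1, represents the estimation error as a sum of functions of single residuals, plus a remainder. Their proof is the only earlier one known to us. It first transfers strong mixing to the corrupted field. It then extends the quantile expansions of Sen (1968) and Ghosh (1971) to irregularly spaced, non-identically distributed observations. These two steps are proved in a supplement. The expansion is used to approximate each score in probability, and the approximations are summed over the sites.

In this paper, we show that no quantile expansion is needed. Chebyshev's inequality at six points bounds the error of the three local quartiles. A score, even after multiplication by its residual, is a Lipschitz function of these quartiles near their population values. This gives a bound in expectation, which can be summed over the sites however the neighborhoods overlap. It also supplies the uniformity that a sum of $n$ separate $O_p$ terms requires.

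The tools are classical. Bounding a sample quantile through the empirical distribution function is a textbook device (Serfling 1980, Section 2.3). The final comparison of the two factors in the least squares formula follows CL. For correlated fields we also use the covariance inequality of Ibragimov (1962).

Two of the hypotheses in CL need care. First, their density conditions do not say how the neighborhoods and bounds depend on the site and the sample size. We take them to be uniform, and we show that the theorem is false under the pointwise reading. Second, their mixing condition as printed excludes the correlated fields it was meant to include. We treat both the printed and the intended condition. The first gives the stated rate. Under the second, we show that the stated rate fails for small neighborhoods, and we prove a replacement.

Section 2 recalls the method. Section 3 gives the conditions and the results. Section 4 states the two counterexamples, and Section 5 concludes. Proofs are in Appendix A, where Sections A.1, A.2.1 and A.2.2 contain the entire proof of the main theorem.

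## 2. Veracity Score (VS) Methods

The process of interest is $Y(\mathbf s)=\mathbf x(\mathbf s)'\boldsymbol\beta+\epsilon(\mathbf s)$, where $\boldsymbol\beta\in\mathbb R^d$ and the covariates are deterministic. At distinct sites $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R^2$ we observe
$$
Z_i=\epsilon_{M_i}Y(\mathbf s_i)+\epsilon_{A_i}=\mu_i+w_i,\qquad \mu_i=\mathbf x_i'\boldsymbol\beta,\quad \mathbf x_i=\mathbf x(\mathbf s_i).
$$

### 2.1. Formulation of VS

For a distribution function $F$, put $F^{-1}(p)=\inf\{y:F(y)\ge p\}$. Let $N_i=\{j:\mathbf s_j-\mathbf s_i\in(-\delta_n,\delta_n]^2\}$, and let $Q_i^p$ be the $p$-th quantile of the empirical distribution of $(Z_j)_{j\in N_i}$. Throughout, $p\in\{1/4,1/2,3/4\}$. The Median-VS, with baseline deviation zero as in CL, is
$$
V_i=\exp\left(-\frac{|Z_i-Q_i^{1/2}|}{Q_i^{3/4}-Q_i^{1/4}}\right).
$$
If the denominator vanishes, $V_i$ may be given any value in $(0,1]$.

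### 2.2. VS-based estimation in spatial regression

The estimator is
$$
\hat{\boldsymbol\beta}_{\rm vs}=\Big(\sum_i V_i\mathbf x_i\mathbf x_i'\Big)^{-1}\sum_iV_iZ_i\mathbf x_i .
$$
Its definition presupposes that the covariates are linearly independent.

## 3. Asymptotic properties of the VS-based regression estimator

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $i$ and may change from line to line. All bounds are for sufficiently large $n$.

### 3.1. Model specification

The field $\epsilon$ has mean zero and a common marginal distribution function $F$. For $i$ in a deterministic set $G_n$ of good indices, of limiting proportion $q_e$, we have $\epsilon_{M_i}=1$ and $\epsilon_{A_i}=0$. For the other indices, $\epsilon_{M_i}\ge0$ and $\epsilon_{A_i}$ have fixed laws with means $1$ and $0$ and finite variances. The noise variables are mutually independent and independent of $\epsilon$.

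### 3.2. Spatial framework and notations

The sites lie in $\mathcal D_n=\lambda_n[0,1]^2$, where $\lambda_n\to\infty$ and $\lambda_n^2/n\to0$. Let $\alpha_\epsilon(u,v)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by $\epsilon$ on two rectangles of area at most $v$ and $L_1$ distance at least $u$.

Write $F_j$ for the distribution function of $w_j$, and define
$$
\hat F_i(y)=\frac1{|N_i|}\sum_{j\in N_i}\mathbf 1(w_j\le y),\qquad \bar F_i=E\hat F_i,\qquad \xi_i^p=\bar F_i^{-1}(p).
$$
The population versions of the interquartile range and the score are
$$
\mathcal I_i=\xi_i^{3/4}-\xi_i^{1/4},\qquad \tilde V_i=\exp(-|w_i|/\mathcal I_i).
$$
The leading term of the representation is $\mathbf l_n=\mathbf B_n^{-1}\tilde{\mathbf T}_n$, where
$$
\mathbf B_n=\frac1n\sum_i(E\tilde V_i)\,\mathbf x_i\mathbf x_i',\qquad
\tilde{\mathbf T}_n=\frac1n\sum_i\tilde V_iw_i\mathbf x_i .
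$$

### 3.3. Consistency of the VS-based regression parameter estimator

We keep the numbering of CL for the conditions.

- **(C.1)** Each unit square in $\mathcal D_n$ contains between $C_1n\lambda_n^{-2}$ and $C_2n\lambda_n^{-2}$ sites.
- **(C.2)** Each such square contains at least $C_1q_en\lambda_n^{-2}$ good sites.
- **(C.3)** $\mathbf x(\mathbf s)=\mathbf x_0(\mathbf s/\lambda_n)$, where $\mathbf x_0$ is differentiable on $[0,1]^2$ with bounded partial derivatives.
- **(C.4)** The field $\epsilon$ is second-order stationary, with integrable correlation function and a finite moment of order $2+\kappa$, where $\kappa>0$. For some $\nu_1>4/\kappa$ and $\nu_2>0$, we have $\alpha_\epsilon(u,v)\le Cu^{-\nu_1}v^{\nu_2}$ for $u,v>0$.
- **(C.5)** $\delta_n\to\infty$ and $a_n:=n^{-1/2}\lambda_n\delta_n^{-1}+\delta_n\lambda_n^{-1}\to0$.
- **(C.6)** $|\xi_i^p|\le C$.
- **(C.7)** For some fixed $t_0>0$, each $F_j$ with $j\in N_i$ has a density on $[\xi_i^p-t_0,\xi_i^p+t_0]$.
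- **(C.8)** These densities lie between $c$ and $C$.
- **(C.9)** $F_i^{-1}(1/2)=0$ for every $i$.

CL state (C.7) on unspecified neighborhoods and (C.8) at the points $\xi_i^p$. We have written both in uniform form. Proposition 4.2 shows that uniformity cannot simply be dropped.

Letting $v\downarrow0$ in (C.4) shows that $\epsilon(\mathbf s)$ and $\epsilon(\mathbf s')$ are independent whenever $\mathbf s\ne\mathbf s'$. To include correlated fields, we also consider the following weaker condition.

- **(C.4′)** Condition (C.4) holds with the mixing bound required only for $v\ge1$.

To handle the two conditions together, put
$$
r_n(t)=\begin{cases}
n^{-1/2}\lambda_nt^{-1}&\text{under (C.4)},\\
t^{-1}&\text{under (C.4′) with }\nu_1>2,\\
t^{-1}\sqrt{\log t}&\text{under (C.4′) with }\nu_1=2,\\
t^{-\nu_1/2}&\text{under (C.4′) with }\nu_1<2,
\end{cases}
\qquad b_n=r_n(\delta_n)+\frac{\delta_n}{\lambda_n}.
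$$
In every case $b_n\to0$, and under (C.4) we have $b_n=a_n$. The key step is an approximation of the scores in expectation.

**Proposition 3.1.** *Under (C.1)–(C.9), with either (C.4) or (C.4′),*
$$
\max_{i\le n}E\big[(1+|w_i|)\,|V_i-\tilde V_i|\big]\le Cb_n .
$$

Averaging over the sites leads to the main theorem. Its first assertion is Theorem 3.1 of CL.

**Theorem 3.1.** *Under (C.1)–(C.9),*
$$
\hat{\boldsymbol\beta}_{\rm vs}=\boldsymbol\beta+\mathbf l_n+O_p(a_n).
$$
*If (C.4) is weakened to (C.4′), the representation holds with remainder $O_p(b_n)$.*

For consistency we add the centering condition of CL.

- **(C.11)** $E(\tilde V_iw_i)=0$ for every $i$.

**Corollary 3.1.** *Under (C.1)–(C.9) and (C.11), $\hat{\boldsymbol\beta}_{\rm vs}=\boldsymbol\beta+O_p(a_n)$. With (C.4′) in place of (C.4), the rate is $O_p(b_n)$.*

**Remark 3.1.** Corollary 3.1 of CL also assumes convergence of $n^{-1}\sum_i\mathbf x_i\mathbf x_i'$, the inequality $q_e>3/4$, and a positivity condition on $F$. These are their conditions (C.10), (C.12) and (C.13). None is needed here.

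### 3.4. Asymptotic efficiency of VS-based estimators

The same variance bound controls the leading term independently of the noise variances. For $q_e>3/4$, put $\psi(a)=Ee^{-|\epsilon(\mathbf 0)|/a}$ and
$$
C^{(l)}=F^{-1}\big(1-\tfrac1{4q_e}\big)-F^{-1}\big(\tfrac1{4q_e}\big),\qquad
C^{(u)}=F^{-1}\big(\tfrac3{4q_e}\big)-F^{-1}\big(1-\tfrac3{4q_e}\big).
$$
CL interpret (C.1) and (C.2) as saying that at least a proportion $q_e$ of each $N_i$ is good. In the next result we assume this explicitly.

**Theorem 3.2.** *Assume the conditions of Corollary 3.1, in either form, and suppose that $|N_i\cap G_n|/|N_i|\ge q_e>3/4$ for every $i$. Then*
$$
E\|\mathbf l_n\|^2\le C\left(\frac{C^{(u)}}{\psi(C^{(l)})}\right)^2r_n(\lambda_n)^2,
$$
*where $C$ depends neither on $q_e$ nor on the noise laws.*

**Remark 3.2.** Under (C.4) we have $r_n(\lambda_n)^2=n^{-1}$, which gives Theorem 3.2 of CL without its additional term of order $\lambda_n^{-4}$. Under (C.4′) with $\nu_1>2$ the order is $\lambda_n^{-2}$. It is known that the area of the region governs such variances for densely sampled correlated fields (see Lahiri 2003).

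## 4. Examples: limits of the representation

Under (C.4′) with $\nu_1>2$ we have $b_n=\delta_n^{-1}+\delta_n/\lambda_n$. This is $O(a_n)$ whenever $\lambda_n=O(\delta_n^2)$. For every other choice of neighborhood size, the rate $a_n$ can fail.

**Proposition 4.1.** *Let $\lambda_n$ and $\delta_n$ be as in Section 3.2 and (C.5), with $\liminf\delta_n^2/\lambda_n=0$. There is a model satisfying (C.1)–(C.3), (C.4′) for every $\nu_1$, (C.5)–(C.9) and (C.11) in which, along a subsequence,*
$$
|\hat\beta_{\rm vs}-\beta|/a_n\xrightarrow{p}\infty,\qquad E\,l_n^2\asymp\lambda_n^{-2}=o(a_n^2).
$$

Hence, under (C.4′) with $\nu_1>2$, the remainder $O_p(a_n)$ is valid for all admissible models if and only if $\lambda_n=O(\delta_n^2)$. The example also rules out a mean squared error of order $n^{-1}+\lambda_n^{-4}$ under (C.4′).

The second example concerns the density conditions.

**Proposition 4.2.** *If the neighborhoods in (C.7) may shrink with $n$, there is a model satisfying (C.1)–(C.9), with independent observations, in which $\hat\beta_{\rm vs}-\beta-l_n$ does not tend to zero in probability.*

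## 5. Conclusion

The representation of the Median-VS estimator depends on the size of the errors in the local quartiles, and not on their linear expansion. A variance bound for bounded functions of single observations is therefore enough. The argument recovers the rate of CL under their printed mixing condition. For correlated fields with $\nu_1>2$, it recovers that rate for every neighborhood size at which the rate holds in general. We have not examined whether $b_n$ is sharp when $\nu_1\le2$.

## Appendix A. Proofs

### A.1. Auxiliary lemma

**Lemma A.1.** *Let $(J,t)$ be $(N_i,\delta_n)$ or $(\{1,\dots,n\},\lambda_n)$. For measurable functions $g_j$ with $|g_j|\le1$,*
$$
\operatorname{Var}\Big(\frac1{|J|}\sum_{j\in J}g_j(w_j)\Big)\le Cr_n(t)^2\le Cb_n^2 .
$$

*Proof.* By (C.1), $|J|\ge cnt^2\lambda_n^{-2}$. Under (C.4) the $w_j$ are pairwise independent, so the variance is at most $1/|J|$, as required.

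Under (C.4′) we use the inequality of Ibragimov (1962): if $|U|,|U'|\le1$ and their $\sigma$-fields have strong-mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,U')|\le4\alpha$. For $j\ne k$, integrating out the independent noise leaves the covariance of $g_j(w_j)$ and $g_k(w_k)$ unchanged, and turns them into functions of $\epsilon(\mathbf s_j)$ and $\epsilon(\mathbf s_k)$ bounded by $1$. Thus, for all $j$ and $k$,
$$
|\operatorname{Cov}(g_j(w_j),g_k(w_k))|\le C(1+|\mathbf s_j-\mathbf s_k|)^{-\nu_1}.
$$
By (C.1), at most $C\ell n\lambda_n^{-2}$ sites have distance in $[\ell-1,\ell)$ from a given site. The variance is therefore at most $Ct^{-2}\sum_{1\le\ell\le5t}\ell^{1-\nu_1}\le Cr_n(t)^2$. ∎

### A.2. Proofs of the main results

By (C.3), $\mathbf x_0$ is bounded and Lipschitz. Hence, for a constant $L\ge1$,
$$
\|\mathbf x_i\|\le C,\qquad Ew_i^2\le C,\qquad |\mu_j-\mu_i|\le Lb_n\quad(j\in N_i).
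$$
Conditions (C.7) and (C.8) give
$$
c|t|\le|\bar F_i(\xi_i^p+t)-p|\le C|t|\qquad(|t|\le t_0).\tag{A.1}
$$
By (C.9), $\xi_i^{1/2}=0$, and the upper bound in (A.1) keeps the other two quartiles away from $0$. Decreasing $t_0$ if necessary and using (C.6), we have
$$
3t_0\le\mathcal I_i\le C.\tag{A.2}
$$

#### A.2.1. Proof of Proposition 3.1

Put $\Delta_i=\max_p|Q_i^p-\mu_i-\xi_i^p|$, and let $2Lb_n\le t\le t_0$. Since $|Z_j-\mu_i-w_j|\le t/2$ for $j\in N_i$,
$$
\begin{aligned}
Q_i^p-\mu_i>\xi_i^p+t&\ \Longrightarrow\ \hat F_i(\xi_i^p+t/2)<p,\\
Q_i^p-\mu_i<\xi_i^p-t&\ \Longrightarrow\ \hat F_i(\xi_i^p-t/2)\ge p .
\end{aligned}
$$
In either case (A.1) shows that $\hat F_i$ differs from its mean by at least $ct/2$ at the indicated point. Chebyshev's inequality and Lemma A.1, applied at these six points, give
$$
P(\Delta_i>t)\le Cb_n^2/t^2\qquad(0<t\le t_0).\tag{A.3}
$$
The range $t<2Lb_n$ is included by taking $C\ge4L^2$.

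Now consider the map $(m,s)\mapsto(1+|w|)e^{-|w-m|/s}$ on the rectangle $|m|\le t_0$, $t_0\le s\le C$. Its Lipschitz constant is at most a constant times $(1+|w|)^2e^{-|w|/C}$, which is bounded in $w$. For $w=w_i$, its values at $(Q_i^{1/2}-\mu_i,\ Q_i^{3/4}-Q_i^{1/4})$ and at $(0,\mathcal I_i)$ are $(1+|w_i|)V_i$ and $(1+|w_i|)\tilde V_i$. By (A.2), both points lie in the rectangle when $\Delta_i\le t_0$. Since the scores always lie in $[0,1]$,
$$
(1+|w_i|)|V_i-\tilde V_i|\le C\min(\Delta_i,t_0)+(1+|w_i|)\mathbf 1(\Delta_i>t_0).
$$
By (A.3) and the Cauchy–Schwarz inequality, the expectation is at most
$$
C\int_0^\infty\min(1,b_n^2/t^2)\,dt+C\,P(\Delta_i>t_0)^{1/2}\le Cb_n.\qquad∎
$$

#### A.2.2. Proof of Theorem 3.1

We have $\hat{\boldsymbol\beta}_{\rm vs}-\boldsymbol\beta=\mathbf A_n^{-1}\mathbf T_n$, where $\mathbf A_n=n^{-1}\sum_iV_i\mathbf x_i\mathbf x_i'$ and $\mathbf T_n=n^{-1}\sum_iV_iw_i\mathbf x_i$. Use Proposition 3.1 to replace $V_i$ by $\tilde V_i$ in both sums. Then use Lemma A.1, entry by entry, to replace $\tilde V_i$ by $E\tilde V_i$ in the first. This gives
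$$
E\|\mathbf A_n-\mathbf B_n\|+E\|\mathbf T_n-\tilde{\mathbf T}_n\|\le Cb_n.\tag{A.4}
$$

For a unit vector $\mathbf a$, the function $(\mathbf a'\mathbf x(\mathbf s))^2$ varies by $O(\lambda_n^{-1})$ over a unit square. By (C.1) and the linear independence of the covariates,
$$
\frac1n\sum_i(\mathbf a'\mathbf x_i)^2\ge C_1\int_{[0,1]^2}(\mathbf a'\mathbf x_0)^2-O(\lambda_n^{-1})\ge c,\tag{A.5}
$$
uniformly in $\mathbf a$. Jensen's inequality and (A.2) give $E\tilde V_i\ge\exp(-E|w_i|/\mathcal I_i)\ge c$. Hence $\|\mathbf B_n^{-1}\|\le C$, and then $\|\mathbf A_n^{-1}\|=O_p(1)$ by (A.4). Also $|\tilde V_iw_i|\le\mathcal I_i\le C$, so $\|\mathbf l_n\|\le C$. Therefore
$$
\hat{\boldsymbol\beta}_{\rm vs}-\boldsymbol\beta-\mathbf l_n
=\mathbf A_n^{-1}\big\{(\mathbf T_n-\tilde{\mathbf T}_n)-(\mathbf A_n-\mathbf B_n)\mathbf l_n\big\}=O_p(b_n).
$$
Under (C.4), $b_n=a_n$. ∎

#### A.2.3. Proof of Corollary 3.1

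The summands of $\tilde{\mathbf T}_n$ are bounded, and they are centered by (C.11). Lemma A.1 gives $\tilde{\mathbf T}_n=O_p(b_n)$, so $\mathbf l_n=O_p(b_n)$. ∎

#### A.2.4. Proof of Theorem 3.2

As in CL, the proportion of good sites gives $q_eF\le\bar F_i\le q_eF+1-q_e$. Hence
$$
F^{-1}\big(1-(1-p)/q_e\big)\le\xi_i^p\le F^{-1}(p/q_e),
$$
and so $C^{(l)}\le\mathcal I_i\le C^{(u)}$. Here $C^{(l)}>0$, because $F$ is continuous at $0$ with $F(0)=1/2$.

For $i\in G_n$ it follows that $E\tilde V_i\ge\psi(C^{(l)})$. By (C.2), inequality (A.5) holds for the sum over $G_n$, with $3C_1/4$ in place of $C_1$. Thus $\|\mathbf B_n^{-1}\|\le C/\psi(C^{(l)})$. Finally $|\tilde V_iw_i|\le C^{(u)}$, so (C.11) and Lemma A.1 give $E\|\tilde{\mathbf T}_n\|^2\le C(C^{(u)})^2r_n(\lambda_n)^2$. The constants in (A.5) and Lemma A.1 involve neither $q_e$ nor the noise laws. ∎

### A.3. Proofs for the examples

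Both examples have $\mathbf x\equiv1$. Choose $h_n\in[1/3,2/5]$ with $\delta_n/h_n\notin\mathbb Z$. Place the sites in clusters of equal or nearly equal size near the points of $h_n\mathbb Z^2\cap\mathcal D_n$. If the clusters are tight enough, (C.1) holds and each $N_i$ is a union of whole clusters, whose number is of order $\delta_n^2$.

#### A.3.1. Proof of Proposition 4.1

*The model.* Put
$$
\eta_n=\delta_n(a_n+\delta_n^{-2})=n^{-1/2}\lambda_n+\delta_n^2/\lambda_n+\delta_n^{-1}.
$$
Pass to a subsequence on which $\eta_n\downarrow0$ and $\delta_n>4$ increases strictly. Take a continuous nondecreasing function $\omega$ on $[0,1/4]$ with $\omega(0)=0$ and $\omega(1/\delta_n)=\sqrt{\eta_n}$. Extend it to an odd continuous function that vanishes outside $[-1/2,1/2]$ and is orthogonal on $[0,1/2]$ to $1$, $y$, $ye^{-y}$ and $y^2e^{-y}$. This is possible because these four functions are linearly independent on $(1/4,1/2)$.

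Fix $\gamma>0$ with $\gamma|\omega|\le1/2$, and let $F$ have density $(1+\gamma\omega)/2$ on $[-1,1]$. On that interval,
$$
2F(y)-1=y+\gamma\Omega(y),\qquad\Omega(y)=\int_0^{|y|}\omega .\tag{A.6}
$$
The quartiles are $-1/2$, $0$ and $1/2$, and for $w\sim F$,
$$
Ew=E(we^{-|w|})=E(w|w|e^{-|w|})=0.\tag{A.7}
$$

Let $W$ be Gaussian white noise on $\mathbb R^2$, let $\Phi$ be the standard normal distribution function, and set
$$
\epsilon(\mathbf s)=F^{-1}\big(\Phi(4W(\mathbf s+[0,1/4]^2))\big).
$$
This field is bounded, stationary, continuous in probability and of finite range. Its values on the lattice are independent. Let all observations be good. Then the conditions listed in the proposition hold, with $\mathcal I_i=1$.

Order the lattice points row by row. Give $k+1$ sites to each point of an initial segment and $k$ sites to each of the others, for a total of $n$. For the moment, let the sites of each cluster coincide. For all but a proportion $O(\delta_n/\lambda_n)$ of the sites, the clusters in $N_i$ have equal size. For such a site, $V_i$ is the score $V$ of one observation $w$ in an independent sample from $F$ of size $N\asymp\delta_n^2$.

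*The bias of one term.* Let $Y^p$ be the $\lceil pN\rceil$-th order statistic of the other $N-1$ observations. Then $m=Y^{1/2}$ and $S=Y^{3/4}-Y^{1/4}$ are independent of $w$. The uniform order statistic $F(Y^p)$ has mean $p+O(1/N)$ and variance $O(1/N)$. Since $F^{-1}$ is Lipschitz, $E\{m^2+(S-1)^2\}=O(1/N)$.

The corresponding quartile of the full sample lies between $Y^p$ and the preceding order statistic, so it differs from $Y^p$ by $O(1/N)$ in mean absolute value. Outside an event of probability $O(1/N)$ both interquartile ranges exceed $1/2$, and in that range the score is Lipschitz in the quartiles. Hence $E(wV)=E(we^{-|w-m|/S})+O(1/N)$.

We have $|w-m|=|w|-m\operatorname{sgn}w$ unless $|w|\le|m|$. In that case the substitution changes $we^{-|w-m|/S}$ by $O(m^2)$, provided $S\ge1/2$. Taylor's formula then gives
$$
we^{-|w-m|/S}=e^{-|w|}\{w+m|w|+(S-1)w|w|\}+O\big(m^2+(S-1)^2\big),
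$$
and this is trivially true for $S<1/2$. By (A.7) and (A.6),
$$
E(wV)=E(|w|e^{-|w|})\,Em+O(1/N),\qquad Em=-\gamma E\Omega(m)+O(1/N).
$$

Now $\Omega\ge0$ on $[-1/4,1/4]$, and $\Omega(y)\ge\sqrt{\eta_n}/\delta_n$ for $2/\delta_n\le|y|\le1/4$. Also $P(|m|>1/4)=O(1/N)$, while $P(|m|\ge2/\delta_n)\ge c$ by the asymptotic normality of the median of an independent sample. Therefore
$$
E(wV)\le-c\sqrt{\eta_n}/\delta_n+C\delta_n^{-2}.
$$

*Summation.* Since $a_n+\delta_n^{-2}=\eta_n/\delta_n=o(\sqrt{\eta_n}/\delta_n)$, averaging over all sites gives $ET_n\le-c\sqrt{\eta_n}/\delta_n$. The terms $V_iw_i$ are bounded, and two of them are independent when their neighborhoods are disjoint. So $\operatorname{Var}T_n=O(\delta_n^2/\lambda_n^2)=O(a_n^2)$. As $A_n\le1$,
$$
|\hat\beta_{\rm vs}-\beta|/a_n\ge|T_n|/a_n\xrightarrow{p}\infty .
$$
On the other hand, $l_n$ is an average, with comparable weights, of independent copies of a centered nondegenerate variable. Their number is of order $\lambda_n^2$, so $E\,l_n^2\asymp\lambda_n^{-2}$.

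Finally, separate the coincident sites. For fixed $n$ and fixed sets $N_i$, both $\hat\beta_{\rm vs}$ and $l_n$ are bounded functions of the data that are continuous at almost every realization above. The field is continuous in probability, so sufficiently small displacements preserve both conclusions. ∎

#### A.3.2. Proof of Proposition 4.2

Let $K$ be a large constant. Take the $\epsilon(\mathbf s)$ independent, with mass $2/3$ spread uniformly on $[-1,1]$ and masses $3/24$, $1/24$, $2/24$, $2/24$ at $-K$, $-2$, $2$, $3K/2-1$, respectively. This law has mean and median zero.

Let $\beta=K^3$. For corrupted sites, let $\epsilon_M\in\{0,1,2\}$ and $\epsilon_A\in\{-K^2,0,K^2\}$ be symmetric, each taking its middle value with probability $2^{-1/2}$. With probability $1/2$ a corrupted residual equals $\epsilon(\mathbf s_i)$. Otherwise it lies outside $[-K,K]$, with either sign equally likely.

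Along a subsequence of sample sizes, use clusters of $2k-1$ sites of which $k$ are good, with $k/\delta_n^2\to\infty$. Every neighborhood then has
$$
\bar F_i(y)=\tfrac12+\tfrac13\theta y\quad(|y|\le1),\qquad\theta=\tfrac34+\tfrac1{4(2k-1)}.
$$
The quartiles $0$ and $\pm3/(4\theta)$ lie inside $(-1,1)$, where each $F_j$ has density $1/3$ or $1/6$. So all the conditions hold with shrinking neighborhoods in (C.7), and $\mathcal I_i\to2$.

Let $H$ be the limit of $\bar F_i$, and put
$$
\ell(s)=\frac{\int ye^{-|y|/s}\,dH(y)}{\int e^{-|y|/s}\,dH(y)} .
$$
The law of large numbers gives $l_n\to\ell(2)$ in probability. As $K\to\infty$, $\ell(s)$ tends to $2/\{3+16\int_0^1e^{(2-y)/s}dy\}$, which increases strictly in $s$. Fix $K$ so that $\ell(2)<\ell(3)<\ell(4)$.

The values $\bar F_i(-1)$ and $\bar F_i(1)$ differ from $1/4$ and $3/4$ by $O(1/k)=o(|N_i|^{-1/2})$. Apply the central limit theorem to $(\hat F_i(-1),\hat F_i(1))$. It shows that each outer sample quartile of the residuals jumps to the atom at $\pm2$ with probability tending to $1/2$, and is otherwise close to $\pm1$. The sample interquartile range therefore converges in law to a variable $S\in\{2,3,4\}$ with $P(S>2)\ge1/2$, while the sample median of the residuals tends to $0$. These limits are uniform in $i$. They are unchanged by conditioning on $w_i$, which alters each count by at most one. Hence
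$$
E\Big[\frac1n\sum_i(w_i-\ell(2))V_i\Big]\longrightarrow E\Big[(\ell(S)-\ell(2))\int e^{-|y|/S}\,dH(y)\Big]>0 .
$$
The average on the left is bounded and equals $A_n(\hat\beta_{\rm vs}-\beta-\ell(2))$, with $0<A_n\le1$. So $\hat\beta_{\rm vs}-\beta$ does not converge in probability to $\ell(2)$, whereas $l_n$ does. ∎
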